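\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[2]{\|#1\|_{(#2)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\loss}{loss}
\allowdisplaybreaks
\title{Optimal Numbers of Filters in\\ Convexified Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many filters each layer of a convexified convolutional neural network needs. Consider a network with $D$ convolutional layers, $p$ output positions, an entire dot-product kernel, and weights of bounded Frobenius norm. We prove that reducing layer $\ell$ to $r_\ell$ filters, while keeping the weights bounded, has worst-case mean squared error
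\[
\Theta\Big(p\sum_{\ell=1}^D r_\ell^{-2-\min\{2\ell,D\}}\Big).
\]
The constants do not depend on the original widths or the input dimension, and the reduction uses no data. Sampling arguments give the exponent $1$. The true exponent is at least $3$ and grows with depth. For one convolutional layer and any kernel, we also round the solution of the convex training program deterministically, at a cost of $O(r^{-3})$ in the objective for smooth losses. This is optimal, whereas keeping the leading singular vectors can cost $\Omega(r^{-1})$. The same rounding shows that the rank needed to preserve $n$ bounded measurements of a trace-one positive semidefinite matrix within $\varepsilon$ is $\Theta(\min\{\sqrt n,\sqrt{\log(2+\varepsilon^2n)}/\varepsilon\})$.
\end{abstract}

\section{Introduction}

Convexified convolutional neural networks (CCNNs) \cite{zlw} replace each filter of a convolutional network by a function in a reproducing kernel Hilbert space. The weights of a two-layer network then combine into one matrix, whose rank is the number of filters. Relaxing the rank to the nuclear norm makes training convex, and deeper networks are built by stacking such layers.

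The relaxation gives up control of the number of filters. Zhang, Liang and Wainwright \cite{zlw} restore it by keeping $r$ leading singular vectors. Bai, Ke and Honorio \cite{bkh} object that this step has no optimality guarantee and that its effect may build up over layers. Their dual framework (DCCNN) reads the number of filters from the dual solution instead. Three questions remain.
\begin{itemize}
\item The rank of an exact solution can grow with the sample size. How many filters are needed for a given accuracy?
\item How does the answer depend on the depth, and on the position of the layer?
\item Are the leading singular vectors the right filters to keep?
\end{itemize}

In this paper we answer these questions with matching upper and lower bounds. Giving $r$ filters to layer $\ell$ of a network with $D$ convolutional layers costs a mean squared error of order $p\,r^{-e_\ell}$, where
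\begin{equation}\label{exponent}
e_\ell=2+\min\{2\ell,D\}.
\end{equation}
The exponents are $3$ for $D=1$, then $(4,4)$ for $D=2$, $(4,5,5)$ for $D=3$, and $(4,6,8,8,8,8)$ for $D=6$. At a fixed depth and norm budget, later layers therefore need asymptotically no more filters than early ones, and often far fewer.

The exponent has a simple description. A route through layer $\ell$ that starts at an input patch can continue to the output, meeting $D+1$ weight matrices. It can also turn at layer $\ell+1$ and descend to another patch, meeting $2\ell+1$ weight matrices. Each matrix on the shorter route contributes a factor $1/r$. One more factor comes from mixing the weak filters instead of deleting them.

\textbf{Related works.}
For one convolutional layer and $n$ samples, the Barvinok--Pataki argument \cite{bar95,pat} gives an exact solution with $O(\sqrt n)$ filters. Greedy methods give objective error $O(1/r)$ at rank $r$ \cite{js,sgs}. Gaussian rounding of semidefinite programs gives rank $O(\varepsilon^{-2}\log n)$ at accuracy $\varepsilon$ \cite{bar02,syz}. For deep networks, compression bounds have been proved under assumptions of noise stability \cite{agnz} or spectral decay \cite{san}. For analytic multilayer perceptrons, \cite{wwz} obtains width $O(\log^d(1/\varepsilon))$ in input dimension $d$. We derive the spectral decay from norm bounds alone, and our rates are independent of dimension. Appendix~\ref{related} credits the techniques that we build on.

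\textbf{Summary of our contribution.}
\begin{itemize}
\item We compress networks of any depth at the rates \eqref{exponent}, and prove that the rate is optimal for every layer and every depth (Theorems~\ref{deepup} and~\ref{deeplow}).
\item We round the solution of the convex program to $r$ filters with the optimal objective error $O(r^{-3})$. We show that the leading singular vectors can be worse by a factor of order $r^2$ (Theorems~\ref{round} and~\ref{twolow}).
\item We determine, up to absolute constants, the rank needed for additive approximation in trace-bounded semidefinite programs (Theorem~\ref{sdp}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the norm of a vector. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_i$ are in decreasing order. Matrices may act between separable Hilbert spaces. For $K\succeq0$, $\tau_r(K)$ is the sum of its $r$ largest eigenvalues, padded with zeros if necessary.

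For an integer $\nu\ge1$, let $\sn M\nu=(\sum_i\sigma_i(M)^{2/\nu})^{\nu/2}$, and let $\sn M0=\|M\|_2$. Thus $\nu=1$ gives the Frobenius norm and $\nu=2$ the nuclear norm. These Schatten quasi-norms increase with $\nu$ and satisfy the following standard relations \cite{bhatia,mcc}:
\begin{gather}
\sigma_m(M)\le m^{-\nu/2}\sn M\nu,\qquad
\sn{M\otimes M'}\nu=\sn M\nu\sn{M'}\nu,\label{sch1}\\
\sn{MM'}{\nu+\nu'}\le\sn M\nu\sn{M'}{\nu'},\qquad
\Big\|\sum_iM_i\Big\|_{(\nu)}^\theta\le\sum_i\sn{M_i}\nu^\theta .\label{sch2}
\end{gather}
The last one holds for $0<\theta\le\min\{1,2/\nu\}$. We fix $\theta=1/(D+2)$, which covers every index that we use.

\subsection{Convexified Convolutional Neural Networks}
An input $x$ has patches $z_1(x),\dots,z_p(x)\in\R^{d_1}$. For a kernel $\mathcal K(z,z')=\phi(z)^\top\phi(z')$, let $\Phi(x)$ have columns $\phi(z_j(x))$. The kernel generating matrix of \cite{bkh} is $K(x,x')=\Phi(x)^\top\Phi(x')\in\R^{p\times p}$. A two-layer network with convolutional weight $W$ and linear weight $L$ computes
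\[
f_A(x)=\ip{\Phi(x)}{A},\qquad A=WL^\top .
\]
Its filters are the columns of $W$, so $f_A$ can be realized with $\rank(A)$ filters. Training minimizes
\begin{equation}\label{primal}
J(A)=\lambda\|A\|_*+\E\,\loss(f_A(x),y),
\end{equation}
where the expectation is over a finitely supported distribution, such as a training sample.

\subsection{Multi-layer Networks}\label{deepdef}
Let $\kappa(t)=\sum_{k\ge0}\kappa_kt^k$ be entire, with all $\kappa_k\ge0$ and $\kappa_1,\kappa_2>0$. We use the kernel $\kappa(z^\top z')$, whose feature map is $\phi(z)=(\sqrt{\kappa_k}\,z^{\otimes k})_{k\ge0}$. Examples are the polynomial kernels $(1+t)^k$ with $k\ge2$, and $e^{2\gamma(t-1)}$, which agrees with the Gaussian kernel on the unit sphere. A layer is a map
\begin{equation}\label{layer}
g(z)=W^\top\phi(z)=\sum_{k\ge0}\sqrt{\kappa_k}\,T_kz^{\otimes k},\qquad \|W\|_F^2=\sum_k\|T_k\|_F^2 .
\end{equation}
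Symmetrizing the tensors $T_k$ preserves $g$ and does not increase $\|W\|_F$, so we may take them symmetric.

Fix a window size $s\ge2$. A \emph{field} of level $1$ is a patch of norm at most $1$. A field of level $\ell$ is an $s$-tuple of fields of level $\ell-1$. The architecture assigns to each output position $j\in[p]$ its receptive field $\omega_j(x)$, of level $D$. Fields may overlap arbitrarily. The network is
\begin{gather*}
h_1(z)=W_1^\top\phi(z),\qquad
h_\ell(\omega_1,\dots,\omega_s)=W_\ell^\top\phi\big(h_{\ell-1}(\omega_1),\dots,h_{\ell-1}(\omega_s)\big),\\
f(x)=\sum_{j=1}^pL_j^\top h_D(\omega_j(x)),
\end{gather*}
where $L_j^\top$ is row $j$ of $L$. Let $\cN(b)$ be the set of these networks, with any finite numbers of filters, in which $W_1,\dots,W_D,L$ have Frobenius norm at most $b$. This is the norm that \eqref{primal} controls, because $\|A\|_*=\min_{A=WL^\top}(\|W\|_F^2+\|L\|_F^2)/2$.

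For multi-layer networks, $C$ and $c$ denote positive constants that depend only on $\kappa$, $s$, $D$ and the norm bounds. In particular, all feature vectors have norm at most $C$, and $|f(x)|\le C\sqrt p$.

\section{Main Results}
We give proof sketches here. Complete proofs are in Appendices~\ref{appdeep} and~\ref{apptwo}.

\subsection{Reducing the Filters of a Multi-layer Network}
We first show that both the features and the gradients at each layer lie in fixed, thin ellipsoids. Say that a power series $u\mapsto\sum_{k\ge0}G_ku^{\otimes k}$ has \emph{order $\nu$} if $\sn{G_k}\nu\le C_RR^{-k}$ for all $R\ge1$ and all $k$. Here $C_R$ depends only on $R$ and on the parameters allowed in $C$.

\begin{lemma}[Features]\label{forward}
Orders add under composition, and $h_\ell$ has order $\ell$. There is a matrix $F_\ell$ with $\sn{F_\ell}\ell\le C$ such that, for every field $\omega$ of level $\ell$, we have $h_\ell(\omega)=F_\ell\xi$ for some $|\xi|\le1$.
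\end{lemma}

Unroll the computation at each output position into its own $s$-ary tree. The nodes of level $\ell$ are indexed by $\pi\in[s]^{D-\ell}$. Let $h_{j\pi}$ be the feature vector at node $\pi$ of tree $j$, and let $\gamma_{j\pi}$ be the gradient of $f(x)$ with respect to that vector. Let $H_\pi(x)$ and $\Gamma_\pi(x)$ be the matrices with these columns, for $j\in[p]$.

\begin{lemma}[Gradients]\label{backward}
Let $\nu_\ell=1+\min\{\ell,D-\ell\}$. For each node $\pi$ of level $\ell$ there is a matrix $R_\pi$, independent of $x$, such that $\sn{R_\pi}{\nu_\ell}\le C$ and $\Gamma_\pi(x)=R_\pi Z_\pi(x)$ with $\|Z_\pi(x)\|_2\le1$.
\end{lemma}

Note that $e_\ell=\ell+\nu_\ell+1$. For $\ell<D$, write layer $\ell+1$ as $g$, in the form \eqref{layer}. Let $T_k^\flat$ be the flattening of $T_k$ whose rows are indexed by its first input slot, and put $T^\flat=[T_1^\flat\mid T_2^\flat\mid\cdots]$. Let $\Pi_i$ extract block $i\in[s]$ from an input of $g$. A matrix that acts on the features of layer $\ell$ acts blockwise on inputs of $g$.

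\begin{algorithm}[h]
\caption{Reducing layer $\ell$ to at most $r$ filters}\label{alg}
\begin{enumerate}
\item Set $m=\lfloor r/(s^D+s+3)\rfloor$. Collect the $m$ leading left singular vectors of $F_\ell$, of each $R_\pi$ of level $\ell$, and, if $\ell<D$, of each $\Pi_iT^\flat$. Let $P$ be the orthogonal projection onto their span, and let $Q=I-P$.
\item Draw $S_1=QG_1$ and $S_2=QG_2$, where $G_1,G_2$ have $m$ columns and independent $N(0,1/m)$ entries.
\item Replace the output $h$ of layer $\ell$ by $(Ph,S_1^\top h,S_2^\top h)$, writing $Ph$ in an orthonormal basis of the range of $P$.
\item If $\ell=D$, replace $L_j$ by $(PL_j,S_1^\top L_j,0)$. Otherwise replace layer $\ell+1$ by
\[
\tilde g(a,y_1,y_2)=g(a)+g'(a)[S_1y_1]+\tfrac12g''(a)[S_1y_1,S_2y_2].
\]
\item Redraw $S_1,S_2$ if the squared norm of $W_\ell$ has grown by more than a factor $8$, or that of the next weight by more than a factor $4$.
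\end{enumerate}
\end{algorithm}

\begin{theorem}\label{deepup}
Let $f\in\cN(b)$ and $r_1,\dots,r_D\ge1$. There is a random network $\tilde f\in\cN(6b)$, constructed from the weights of $f$ alone and with at most $r_\ell$ filters in layer $\ell$, such that for every input $x$,
\[
\E\,(\tilde f(x)-f(x))^2\le Cp\sum_{\ell=1}^Dr_\ell^{-e_\ell}.
\]
Consequently, for every input distribution, some realization of $\tilde f$ has mean squared error within this bound.
\end{theorem}

\textit{Proof Sketch:} Apply Algorithm~\ref{alg} to each layer in turn. The linear part of the error is $\sum_\pi\ip{\Gamma_\pi H_\pi^\top}{S_1S_1^\top-Q}$. Its variance has a factor $m^{-\ell}$ from Lemma~\ref{forward}, a factor $m^{-\nu_\ell}$ from Lemma~\ref{backward}, and a factor $m^{-1}$ from the sketch. The two independent sketches reproduce the quadratic part of $g$ without bias. All remaining terms contribute $O(p\,m^{-2\ell-2})$. \hfill$\blacksquare$

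\begin{theorem}\label{deeplow}
Let $b,b'>0$, $\ell\in[D]$ and $p,d_1\ge3r$. Suppose that the windows do not overlap, so that all input patches can be chosen freely. There are a network $f\in\cN(b)$, with at most $3r$ filters per layer, and a finitely supported input distribution with the following property. Every $\tilde f\in\cN(b')$ with at most $r$ filters in layer $\ell$ satisfies
\[
\E\,(\tilde f(x)-f(x))^2\ge c\,p\,r^{-e_\ell},
\]
however wide its other layers are.
\end{theorem}

\textit{Proof Sketch:} The network $f$ carries a multiple of the $3r\times3r$ identity along one of the two routes described in the introduction. The corresponding derivative of $\tilde f$ has rank at most $r$. Its nonlinear terms can have higher rank, but their singular values obey the decay of Lemma~\ref{forward}. On inputs of small constant amplitude, they are too weak to supply the missing directions. \hfill$\blacksquare$

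\begin{remark}
The largest of $D$ terms is at least their average, so the two theorems match for every choice of $r_1,\dots,r_D$. For root mean squared error $\varepsilon\sqrt p$, layer $\ell$ needs $\Theta(\varepsilon^{-2/e_\ell})$ filters in the worst case. The depth is fixed in these statements, and the constants can grow rapidly with $D$ and $b$.
\end{remark}

\subsection{Rounding the Solution of the Convex Program}
For one convolutional layer we can allow any kernel, preserve the norm exactly, and control every training example. Put $\tau_r(x)=\tau_r(K(x,x))$ and $\bar\tau_r=\tau_r(\E K(x,x))$. Both are at most $p$ when $\mathcal K(z,z)\le1$.

\begin{theorem}\label{round}
Let $A=U\Sigma V^\top$ be a compact SVD with $\|A\|_*=B$, and let $r\ge16$. Fix inputs $x_1,\dots,x_n$, an input distribution, and a matrix $G$. A deterministic procedure finds $X\succeq0$ with $\Tr X=B$ and $\rank X\le r$ such that $\tilde A=UXV^\top$ satisfies $\ip G{\tilde A}=\ip GA$, and the error $\delta=f_{\tilde A}-f_A$ satisfies
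\begin{align}
\E\,\delta(x)^2&\le64B^2\bar\tau_r/r^3,\label{ra}\\
|\delta(x_i)|&\le75B\sqrt{\tau_r(x_i)\log(2+n/r^2)/r^3}\qquad\text{for all }i\in[n].\label{rb}
\end{align}
If $n\le r^2/32$, then $\delta(x_i)=0$ for all $i$.
\end{theorem}

\textit{Proof Sketch:} Start at $X=\Sigma$, and freeze each eigenvalue once it is $0$ or at least $2B/r$. While the rank exceeds $r$, there are $\Omega(r^2)$ directions in which the remaining block can move, and one of them has little effect on the predictions. Moving orthogonally to $X$ bounds the sum of the squared step lengths by $2B^2/r$. \hfill$\blacksquare$

\begin{corollary}\label{cor}
Let $\hat A$ minimize \eqref{primal}, let $B=\|\hat A\|_*$, and let $r\ge16$. If the loss has a $\beta$-Lipschitz derivative in its first argument, some network with $r$ filters satisfies
\[
J(\tilde A)-J(\hat A)\le32\beta B^2\bar\tau_r/r^3 .
\]
For a $1$-Lipschitz loss, such as the hinge loss, the bound is $8B\sqrt{\bar\tau_r/r^3}$.
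\end{corollary}

\begin{remark}
The procedure sees the data only through the matrices $U^\top\Phi(x)V$, which have size at most $p\times p$. It therefore fits the dual framework. The recovery step of \cite{bkh} supplies $V$ and $\Phi(x)^\top U$ for the leading singular spaces of the dual certificate. By the KKT conditions, $\hat A=UXV^\top$ for some $X\succeq0$. Minimizing \eqref{primal} over this $X$ gives the starting point.
\end{remark}

\begin{theorem}\label{twolow}
Let $\mathcal K(z,z')=\kappa(z^\top z')$ be any kernel on the unit sphere with $\kappa(1)=1$ and $\mu^2:=(1-\kappa(-1))/2>0$, for example the Gaussian kernel. Take non-overlapping patches, $p,d_1\ge2r$, the squared loss, and any $\lambda,B>0$. There is a data distribution for which \eqref{primal} has a unique minimizer $\hat A$, with $\|\hat A\|_*=B$, and:
\begin{enumerate}
\item[(a)] Every $A$ of rank at most $r$ has $J(A)-J(\hat A)\ge\mu^2B^2p/(144r^3)$.
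\item[(b)] If the filters are the $r$ leading left singular vectors of $\hat A$, then every choice of linear weight has $J(A)-J(\hat A)\ge\mu^2B^2p/(72r)$.
\end{enumerate}
\end{theorem}

\textit{Proof Sketch:} On images whose patches are signed coordinate vectors, the odd part of the network is a linear function of a $2r\times2r$ matrix. Independent patches measure its Frobenius error, which gives (a). Images on which all the discarded filters act with the same sign give (b). \hfill$\blacksquare$

\subsection{Extension to Semidefinite Programs}
Let $r(n,\varepsilon)$ be the least $r$ with the following property. For all symmetric matrices $M_1,\dots,M_n$ of any common size with $\|M_i\|_2\le1$, and all $X\succeq0$ of trace one, some $\tilde X\succeq0$ of trace one and rank at most $r$ has $\max_i|\ip{M_i}{\tilde X-X}|\le\varepsilon$.

\begin{theorem}\label{sdp}
There is an absolute constant $\varepsilon_0>0$ such that, uniformly in $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,
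\[
r(n,\varepsilon)=\Theta\Big(\min\Big\{\sqrt n,\ \frac{\sqrt{\log(2+\varepsilon^2n)}}{\varepsilon}\Big\}\Big).
\]
\end{theorem}

\textit{Proof Sketch:} The upper bound is Theorem~\ref{round} with $\tau_r(x_i)\le r$. For the lower bound we take $X=I_{2r}/(2r)$ and choose the measurements as a net for halfspaces under a truncated Gaussian measure. \hfill$\blacksquare$

\section{Conclusion}
Under a norm budget, the worst-case cost of limiting layer $\ell$ to $r$ filters has order $p\,r^{-2-\min\{2\ell,D\}}$. For two-layer networks the optimal rate is reached by deterministic rounding of the convex solution, and it is not reached by singular value truncation. Our multi-layer results concern approximation of a given network, and they assume an entire kernel without normalization between layers. Normalized layers and guarantees for layerwise training remain open.

\appendix
\section{Detailed Proofs for Multi-layer Networks}\label{appdeep}

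\subsection{Proof of Lemma~\ref{forward}}
\begin{proof}
Let $g$ have coefficients $G_j$ and order $\nu$, and let $h$ have coefficients $H_i$ and order $\nu'$. The coefficient of degree $k$ in $g\circ h$ is
\[
M_k=\sum_{j\ge0}\ \sum_{i_1+\dots+i_j=k}G_j(H_{i_1}\otimes\dots\otimes H_{i_j}).
\]
By \eqref{sch1} and \eqref{sch2}, for every $R\ge1$,
\begin{equation}\label{majorant}
\sum_k\sn{M_k}{\nu+\nu'}^\theta R^k\le\sum_j\sn{G_j}\nu^\theta\Big(\sum_i\sn{H_i}{\nu'}^\theta R^i\Big)^j\le C_R .
\end{equation}
Both series on the right converge because their coefficients decay faster than every geometric sequence. Hence $g\circ h$ has order $\nu+\nu'$.

A layer \eqref{layer} has order $1$, since $\|T_k\|_F\le b$ and $\kappa$ is entire. Coordinate projections and embeddings have order $0$. Thus concatenating $s$ copies of a map preserves its order, and $h_\ell$ has order $\ell$ by induction.

Finally, write $h_\ell(\omega)=\sum_kH_k\omega^{\otimes k}$. Every field has norm at most $\rho=s^{D/2}$. Let $F_\ell$ be the block row with blocks $2(2\rho)^kH_k$, and let $\xi$ have blocks $\frac12(2\rho)^{-k}\omega^{\otimes k}$. Then $h_\ell(\omega)=F_\ell\xi$ and $|\xi|\le1$. By \eqref{sch2}, $\sn{F_\ell}\ell\le C$.
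\end{proof}

\subsection{Proof of Lemma~\ref{backward}}
\begin{proof}
At level $D$, take $R=L^\top$ and $Z=I$. Suppose that the claim holds for a node $\pi$ of level $\ell+1$. By Lemma~\ref{forward}, its input in tree $j$ is $z_j=F\xi_j$, where $F=\sqrt s\,I_s\otimes F_\ell$ and $|\xi_j|\le1$. For the child $\pi i$, the chain rule gives
\begin{align*}
\gamma_{j,\pi i}&=\sum_{k\ge1}k\sqrt{\kappa_k}\,\Pi_iT_k^\flat\big(z_j^{\otimes(k-1)}\otimes\gamma_{j\pi}\big)\\
&=\sum_{k\ge1}k\sqrt{\kappa_k}\,\Pi_iT_k^\flat\big(F^{\otimes(k-1)}\otimes R_\pi\big)\big(\xi_j^{\otimes(k-1)}\otimes Z_\pi\mathbf e_j\big),
\end{align*}
where $\mathbf e_j$ is the $j$th coordinate vector.

Let $Z^{(k)}$ have columns $\xi_j^{\otimes(k-1)}\otimes Z_\pi\mathbf e_j$. It is the product of $I\otimes Z_\pi$ and the matrix with columns $\xi_j^{\otimes(k-1)}\otimes\mathbf e_j$. These last columns are orthogonal and have norm at most $1$, so $\|Z^{(k)}\|_2\le1$. Stack the matrices $2^{-k}Z^{(k)}$, $k\ge1$, to form $Z_{\pi i}$. Then $\|Z_{\pi i}\|_2\le1$.

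Let $R_{\pi i}$ be the block row with blocks $2^kk\sqrt{\kappa_k}\,\Pi_iT_k^\flat(F^{\otimes(k-1)}\otimes R_\pi)$. It does not depend on $x$, and $\Gamma_{\pi i}=R_{\pi i}Z_{\pi i}$. Put $\nu=\min\{\ell,\nu_{\ell+1}\}$. Both $\sn F\nu$ and $\sn{R_\pi}\nu$ are at most $C$, and $\|T_k^\flat\|_F\le b$. Hence block $k$ has $\sn\cdot{1+\nu}$ at most $C^k\sqrt{\kappa_k}$, and \eqref{sch2} gives $\sn{R_{\pi i}}{1+\nu}\le C$. It remains to note that $1+\nu=1+\min\{\ell,\ell+2,D-\ell\}=\nu_\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{deepup}}
\begin{proof}
If some $r_\ell<s^D+s+3$, the zero network suffices, because $|f|\le C\sqrt p$. Otherwise we analyze one run of Algorithm~\ref{alg}, at first without Step 5. The new layer has at most $(1+s^{D-\ell}+s+2)m\le r$ filters. We fix $x$ and write $\|\cdot\|_{L^q}$ for moments over $S_1,S_2$.

\textbf{Step 1: norms of the new weights.}
Since $\E S_iS_i^\top=Q$, we have $\E\|\tilde W_\ell\|_F^2\le2\|W_\ell\|_F^2$. If $\ell=D$, we also have $\E\|\tilde L\|_F^2=\|L\|_F^2$.

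If $\ell<D$, split $T_k$ into $2^k$ orthogonal blocks by applying $P$ or $Q$ in each input slot. We obtain a tensor representing the degree-$k$ part of $\tilde g$ as follows. Keep the block without $Q$. In each block with one $Q$, compose that slot with $S_1$. In each block with two, compose the first with $S_1$ and the second with $S_2$. Discard all other blocks. The resulting blocks occupy disjoint coordinates, and each retains its squared norm in expectation. Thus $\tilde g$ is a layer with $\E\|\tilde W_{\ell+1}\|_F^2\le\|W_{\ell+1}\|_F^2$.

By Markov's inequality, the event $\mathcal E$ that Step 5 accepts has probability at least $1/2$. On $\mathcal E$, all features of the new network have norm at most $C$.

\textbf{Step 2: deterministic bounds.}
The choice of $P$, the two lemmas and \eqref{sch1} give, for nodes of level $\ell$,
\begin{equation}\label{tails}
|Qh_{j\pi}|\le Cm^{-\ell/2},\qquad\|Q\Gamma_\pi\|_2\le Cm^{-\nu_\ell/2}.
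\end{equation}
If $\ell<D$, we also have $\|Q\Pi_iT^\flat\|_2\le Cm^{-1/2}$. Hence $\|T_k(v,\cdot)\|_F\le Cm^{-1/2}|v|$ whenever $v=Qv$. Differentiating \eqref{layer} term by term shows that, for such $v$, for $|z|\le C$ and for $q=1,2,3$,
\begin{equation}\label{derivs}
\|g^{(q)}(z)\|_F\le C,\qquad\|g^{(q)}(z)[v,\cdot]\|_F\le Cm^{-1/2}|v| .
\end{equation}

\textbf{Step 3: the linear term.}
Let $N_i=S_iS_i^\top-Q$. For a fixed matrix $M$, the variable $\ip M{N_i}$ is a centered Gaussian polynomial of degree two, with variance at most $2\|QMQ\|_F^2/m$. By hypercontractivity \cite{janson}, its $L^4$ norm is at most three times its $L^2$ norm. Therefore
\begin{equation}\label{moments}
\|\ip M{N_i}\|_{L^4}\le\frac{C\|QMQ\|_F}{\sqrt m},\qquad
\big\||MN_iv|\big\|_{L^4}\le\frac{C\|M\|_F|v|}{\sqrt m}.
\end{equation}
The second bound follows by applying the first to each row of $M$ and using the triangle inequality in $L^2$ for the sum of squares. It also holds for the blockwise action of $N_i$.

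Define
\[
Y=\sum_{\pi\text{ of level }\ell}\ \sum_j\gamma_{j\pi}^\top N_1h_{j\pi}=\sum_{\pi\text{ of level }\ell}\ip{\Gamma_\pi H_\pi^\top}{N_1}.
\]
By \eqref{tails} and \eqref{moments},
\begin{equation}\label{mainterm}
\|Y\|_{L^2}\le\frac C{\sqrt m}\sum_\pi\|Q\Gamma_\pi\|_2\|QH_\pi\|_F\le C\sqrt p\,m^{-(1+\nu_\ell+\ell)/2}=C\sqrt p\,m^{-e_\ell/2}.
\end{equation}
If $\ell=D$, then $\tilde f(x)-f(x)=Y$, and we go to Step 6. Suppose now that $\ell<D$.

\textbf{Step 4: the error at a node of level $\ell+1$.}
Write the original input of the node as $z=a+v$, with $a=Pz$ and $v=Qz$. Then $|v|\le Cm^{-\ell/2}$. The new output is
\[
g(a)+g'(a)[v+N_1v]+\tfrac12g''(a)[v+N_1v,v+N_2v].
\]
Its difference from $g(z)$ is $\Delta=g'(z)[N_1v]+\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=(g'(a)-g'(z))[N_1v]+\tfrac12g''(a)[v,N_1v+N_2v],\\
\Delta_2&=\tfrac12g''(a)[N_1v,N_2v],\\
\Delta_3&=g(a)+g'(a)[v]+\tfrac12g''(a)[v,v]-g(z).
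\end{align*}
By \eqref{derivs}, the matrices $g'(z)-g'(a)=\int_0^1g''(a+tv)[v,\cdot]\,dt$ and $g''(a)[v,\cdot]$ have Frobenius norm at most $Cm^{-1/2}|v|$. So \eqref{moments} bounds the $L^4$ norm of $|\Delta_1|$ by $C|v|^2/m$. For $\Delta_2$, apply \eqref{moments} to $N_1$ conditionally on $N_2$, and then to $N_2$. Since $\|g''(a)\|_F\le C$, the bound is again $C|v|^2/m$. Taylor's theorem and \eqref{derivs} give $|\Delta_3|\le Cm^{-1/2}|v|^3$. As $(3\ell+1)/2\ge\ell+1$, we obtain
\begin{equation}\label{local}
\big\||\Delta-g'(z)[N_1v]|\big\|_{L^4}\le Cm^{-\ell-1},\qquad\big\||\Delta|\big\|_{L^4}\le Cm^{-(\ell+1)/2}.
\end{equation}

\textbf{Step 5: propagation to the output.}
The layers above $\ell+1$ are unchanged. Their composition has first and second derivatives bounded by $C$ on balls of radius $C$. Thus $|\gamma_{j\pi}|\le C|L_j|$, and on $\mathcal E$,
\[
\Big|\tilde f(x)-f(x)-\sum_{j,\pi}\gamma_{j\pi}^\top\Delta_{j\pi}\Big|\le C\sum_{j,\pi}|L_j||\Delta_{j\pi}|^2,
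\]
where $\pi$ ranges over level $\ell+1$. By the chain rule and $N_1=N_1Q$, the terms $g'(z)[N_1v]$ contribute exactly $Y$ to the sum on the left. Since $\sum_j|L_j|\le C\sqrt p$, \eqref{local} yields
\[
\|\mathbf 1_{\mathcal E}\,(\tilde f(x)-f(x)-Y)\|_{L^2}\le C\sqrt p\,m^{-\ell-1}\le C\sqrt p\,m^{-e_\ell/2}.
\]

\textbf{Step 6: all layers.}
Conditioning on $\mathcal E$ costs a factor of at most $2$ in the second moment. With \eqref{mainterm}, one run therefore has mean squared error at most $Cp\,r^{-e_\ell}$. Run the algorithm for $\ell=1,\dots,D$, each time on the current network. Each weight changes at most twice, and its squared norm grows by a factor of at most $4\cdot8<36$. All intermediate networks thus lie in $\cN(6b)$, and the constants are uniform. Each run changes the number of filters in its own layer only. The triangle inequality in $L^2$ completes the proof.
\end{proof}

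\subsection{Proof of Theorem~\ref{deeplow}}
\begin{proof}
Put $k=3r$. We first record a fact about $k\times k$ matrices. Fix $\nu\ge1$ and $c_0,C_1>0$. Suppose that
\[
M=c_0k^{-\nu/2}I,\qquad\tilde M=M_0+t^2M_1,\qquad\rank M_0\le r,\qquad\sn{M_1}\nu\le C_1 .
\]
Then $\sigma_{2r+1}(\tilde M)\le t^2\sigma_{r+1}(M_1)\le t^2C_1r^{-\nu/2}$. Choose $t\in(0,1]$, depending only on $c_0,C_1,\nu$, so that this is at most $\frac12c_0k^{-\nu/2}$. Applying $M-\tilde M$ to the last $r$ right singular vectors of $\tilde M$ gives
\begin{equation}\label{fact}
\|M-\tilde M\|_F^2\ge\tfrac14c_0^2\,r\,k^{-\nu}.
\end{equation}
Below, $E_i$ denotes the isometry $\mathbf e_a\mapsto\mathbf e_a^{\otimes i}$ defined on $\R^k$, for $i\ge1$. We regard $\R^k$ as a subspace of $\R^{d_1}$.

\textbf{The route to the output.}
Let $\omega(u)$ be the field whose first patch is $u\in\R^k$ and whose other patches are zero. Choose $k$ disjoint blocks of $q=\lfloor p/k\rfloor\ge p/(2k)$ output positions. Let the columns of $V\in\R^{p\times k}$ be their normalized indicator vectors. Every position in block $i$ receives the field $\omega(t\epsilon_i\mathbf e_{a_i})$, where the signs $\epsilon_i$ and the indices $a_i\in[k]$ are independent and uniform. Any remaining positions receive zero.

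Each layer of $f$ is linear. It copies the first $k$ coordinates of its input and multiplies them by $b\sqrt{\kappa_1/k}$. The linear weight is $bV/\sqrt k$. Then $f\in\cN(b)$, and
\[
f(x)=t\sqrt q\sum_i\epsilon_iM_{ia_i},\qquad M=c_0k^{-(D+1)/2}I,
\]
for a constant $c_0>0$.

For the network $\tilde f$, the map $\psi(u)=\tilde h_D(\omega(u))=\sum_iH_iu^{\otimes i}$ has order $D$. Only one node of level $\ell$ depends on $u$, so $H_1=\psi'(0)$ has rank at most $r$. Separating even and odd degrees gives
\[
\tilde f(x)=(\text{a function of }a_1,\dots,a_k)+t\sqrt q\sum_i\epsilon_i\tilde M_{ia_i},\qquad
\tilde M=V^\top\tilde L\sum_{i\text{ odd}}t^{i-1}H_iE_i .
\]
By \eqref{sch2}, $\tilde M$ has the form required for \eqref{fact} with $\nu=D+1$. The constant $C_1$ is uniform over $t\le1$ and $\tilde f\in\cN(b')$, so $t$ can be fixed before $\tilde f$ is chosen. Orthogonality of the signs gives
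\begin{equation}\label{route1}
\E(f-\tilde f)^2\ge\frac{t^2q}{k}\|M-\tilde M\|_F^2\ge c\,p\,r^{-D-2}.
\end{equation}

\textbf{The route to another patch.}
Let $\ell<D$, and consider the first node of level $\ell+1$. Place $u$ in the first patch below its first child, and $u'$ in the first patch below its second child. Set all other patches to zero, and give this field to all $p$ positions. Take $u=t\epsilon\mathbf e_a$ and $u'=t\epsilon'\mathbf e_{a'}$, with independent uniform signs and indices.

The first $\ell$ layers of $f$ are as before. Layer $\ell+1$ has the single filter $b\sqrt{\kappa_2/k}\,y^\top y'$, where $y,y'\in\R^k$ are the outputs of the first two children. Each later layer has one linear filter of norm $b$ that reads its first child. The linear weight is $b\mathbf 1/\sqrt p$. Then $f\in\cN(b)$, and
\[
f(x)=\sqrt p\,t^2\epsilon\epsilon'M_{aa'},\qquad M=c_0k^{-(2\ell+1)/2}I,
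\]
for a new constant $c_0>0$.

On these inputs, $\tilde f(x)=\sqrt p\,G(\psi(u),\psi(u'))$. Here $\psi(u)=\sum_iH_iu^{\otimes i}$ is the output of layer $\ell$, so it has order $\ell$ and at most $r$ coordinates. The scalar map $G$ consists of the later layers, with their other arguments fixed at vectors of norm at most $C$, followed by a linear functional of norm at most $b'$. Fixing arguments is composition with an affine map of order $0$. Hence $G$ has order $1$ by Lemma~\ref{forward}. Grouping its terms by their degrees in the two arguments gives
\[
G(y,y')=\sum_{i,j}(y^{\otimes i})^\top G_{ij}\,y'^{\otimes j},\qquad\|G_{ij}\|_F\le2^{i+j}C_RR^{-i-j}\quad\text{for all }R\ge1.
\]
Substituting $\psi$ gives $G(\psi(u),\psi(u'))=\sum_{\alpha,\beta}(u^{\otimes\alpha})^\top B_{\alpha\beta}\,u'^{\otimes\beta}$. The matrix $B_{\alpha\beta}$ is the sum of all products
\[
(H_{\alpha_1}\otimes\dots\otimes H_{\alpha_i})^\top G_{ij}\,(H_{\beta_1}\otimes\dots\otimes H_{\beta_j})
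\]
with $\alpha_1+\dots+\alpha_i=\alpha$ and $\beta_1+\dots+\beta_j=\beta$. As in \eqref{majorant},
\[
\sum_{\alpha,\beta}\sn{B_{\alpha\beta}}{2\ell+1}^\theta\le\sum_{i,j}\|G_{ij}\|_F^\theta\Big(\sum_\alpha\sn{H_\alpha}\ell^\theta\Big)^{i+j}\le C.
\]
The mixed derivative $B_{11}=H_1^\top\,\partial_y\partial_{y'}G(\psi(0),\psi(0))\,H_1$ has rank at most $r$. For fixed $a,a'$, the coefficient of $\epsilon\epsilon'$ in $\tilde f(x)$ is $\sqrt p\,t^2\tilde M_{aa'}$, where
\[
\tilde M=\sum_{\alpha,\beta\text{ odd}}t^{\alpha+\beta-2}E_\alpha^\top B_{\alpha\beta}E_\beta .
\]
Thus \eqref{fact} applies with $\nu=2\ell+1$, again uniformly over $\tilde f$, and
\begin{equation}\label{route2}
\E(f-\tilde f)^2\ge\frac{pt^4}{k^2}\|M-\tilde M\|_F^2\ge c\,p\,r^{-2\ell-2}.
\end{equation}
Use \eqref{route1} if $D\le2\ell$, and \eqref{route2} otherwise.
\end{proof}

\section{Detailed Proofs for the Convex Program}\label{apptwo}

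\subsection{Proof of Theorem~\ref{round} and Corollary~\ref{cor}}
\begin{proof}
The argument applies to arbitrary matrices $\Phi(x)$ with $p$ columns. Scale so that $B=1$, and put
\[
\Lambda=\log(2+n/r^2),\qquad\zeta=\sqrt{r^3\Lambda},\qquad N=\lfloor r^2/32\rfloor\ge r^2/64 .
\]
For symmetric $H$, let $g_H(x)=\ip{U^\top\Phi(x)V}H$. We start from $X=\Sigma$ and track
\[
\delta=g_{X-\Sigma},\qquad d_i=\frac{\delta(x_i)}{\sqrt{\tau_r(x_i)}},\qquad\Psi=\sum_i\cosh(\zeta d_i).
\]
We also write $g_{H,i}=g_H(x_i)/\sqrt{\tau_r(x_i)}$. Whenever a denominator in this proof vanishes, so does its numerator, and we read the ratio as zero.

\textbf{Choosing a direction.}
The \emph{active space} is spanned by the eigenvectors of $X$ with eigenvalues in $(0,2/r)$. Let $m$ be its dimension, and let the columns of $O$ be an orthonormal basis of it. At most $r/2$ eigenvalues are $2/r$ or larger. So $m>r/2$ as long as $\rank X>r$. Consider the symmetric matrices $H$ supported on the active space that satisfy
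\[
\Tr H=\ip XH=\ip G{UHV^\top}=\E[\delta g_H]=\sum_i\sinh(\zeta d_i)g_{H,i}=0,
\]
together with $g_{H,i}=0$ for the $\min\{N,n\}$ indices with the largest $|d_i|$. There are at most $N+5\le r^2/16\le m^2/4$ constraints. The solution space therefore has dimension at least $m^2/4$.

For an orthonormal basis $(H_a)$ of this space, Bessel's inequality gives
\[
\sum_ag_{H_a}(x)^2\le\|\Phi(x)VO\|_F^2=\Tr\big(O^\top V^\top K(x,x)VO\big).
\]
The right side is at most $\tau_m(x)\le(2m/r)\tau_r(x)$. Likewise, its expectation is at most $(2m/r)\bar\tau_r$. Hence each of the ratios
\[
\frac{\E g_H^2}{\bar\tau_r},\qquad\frac{\sum_i\cosh(\zeta d_i)g_{H,i}^2}{\Psi}
\]
has average at most $8/(mr)\le16/r^2$ over the basis. Choose a basis element $H$ for which their sum is at most $32/r^2$. Note also that $|g_{H,i}|\le\sqrt{2m/r}\le\sqrt p$.

\textbf{The step.}
Replace $X$ by $X+\eta H$, where $\eta$ is the largest number in $(0,1/(\zeta\sqrt p)]$ that keeps the eigenvalues of the active block in $[0,2/r]$. Repeat while $\rank X>r$. Positivity, the trace and $\ip G{UXV^\top}$ are preserved.

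The active spaces are nested, so only the block $Y$ of $X$ on the initial active space ever changes. Since $0\preceq Y\preceq(2/r)I$ and $\Tr Y\le1$, we have $\|Y\|_F^2\le2/r$. Each step increases $\|Y\|_F^2$ by exactly $\eta^2$. Therefore
\begin{equation}\label{energy}
\sum_{\text{steps}}\eta^2\le2/r .
\end{equation}
A step shorter than $1/(\zeta\sqrt p)$ reduces the active dimension. The procedure thus stops after at most $p+2pr^2\Lambda$ steps.

\textbf{The errors.}
Each step increases $\E\delta^2$ by $\eta^2\E g_H^2\le32\eta^2\bar\tau_r/r^2$. With \eqref{energy}, this proves \eqref{ra}.

For $|v|\le1$ we have $\cosh(u+v)\le(1+v^2)\cosh u+v\sinh u$. Each step therefore multiplies $\Psi$ by at most $1+32\zeta^2\eta^2/r^2$, and $\Psi\le ne^{64\Lambda}$ throughout. If $n\le N$, no $d_i$ ever changes. Otherwise, consider the last step that changes $d_i$. Just before it, $N$ other indices had errors at least as large, so $N\cosh(\zeta d_i)\le\Psi$. The step changes $\zeta d_i$ by at most $1$. At the end,
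\[
\zeta|d_i|\le\log(2n/N)+64\Lambda+1\le65\Lambda+6\le75\Lambda,
\]
which is \eqref{rb}.

For Corollary~\ref{cor}, note that $\|\tilde A\|_*=\|\hat A\|_*$. For a smooth loss, let $G$ be the gradient of the expected loss at $\hat A$. The first-order change vanishes, and the remainder is at most $(\beta/2)\E\delta^2$. For a $1$-Lipschitz loss, the change is at most $(\E\delta^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{twolow}}
\begin{proof}
Let $k=2r$. The vectors $u_a=(\phi(\mathbf e_a)-\phi(-\mathbf e_a))/(2\mu)$, $a\in[k]$, are orthonormal and are orthogonal to every $\phi(\mathbf e_{a'})+\phi(-\mathbf e_{a'})$. Let $U=[u_1\mid\dots\mid u_k]$. Choose $k$ disjoint blocks of $q=\lfloor p/k\rfloor\ge p/(4r)$ positions, and let $V$ contain their normalized indicator vectors. All patches in block $j$ equal $\epsilon_j\mathbf e_{a_j}$. Any remaining patches equal $\mathbf e_1$.

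With probability $1/2$, the signs $\epsilon_j$ and the indices $a_j$ are independent and uniform. Otherwise all the $\epsilon_j$ equal one uniform sign, and $a_j=a_j^\circ$, where $a_j^\circ=j+r$ for $j\le r$ and $a_j^\circ=j$ for $j>r$. This distribution is invariant under flipping all signs.

For any $A$, put $X=U^\top AV$. The odd part of $f_A$ under the flip is
\[
f_{UXV^\top}(x)=\mu\sqrt q\sum_j\epsilon_jX_{a_jj}.
\]
Its second moment is the positive definite quadratic form
\[
\mathcal Q(X)=\frac{\mu^2q}{2k}\|X\|_F^2+\frac{\mu^2q}2\Big(\sum_jX_{a_j^\circ j}\Big)^2 .
\]
Let $\hat X$ be diagonal, with $r$ entries $2B/(3r)$ followed by $r$ entries $B/(3r)$. Put $\hat A=U\hat XV^\top$. Using the bilinear form of $\mathcal Q$, define $X^*$ by $2\mathcal Q(X^*-\hat X,\cdot)=\lambda\Tr(\cdot)$. Take the labels $y=f_{UX^*V^\top}(x)$.

Even and odd functions are orthogonal, and $\|A\|_*\ge\ip{UV^\top}A=\Tr X$. Hence
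\[
J(A)\ge\lambda\Tr X+\mathcal Q(X-X^*)=J(\hat A)+\mathcal Q(X-\hat X).
\]
So $\hat A$ is a minimizer. Any minimizer has $X=\hat X$ and $\|A\|_*=\ip{UV^\top}A$. The latter equality forces its singular vectors into the ranges of $U$ and $V$, so it equals $\hat A$.

If $\rank A\le r$, the Eckart--Young theorem gives $\|X-\hat X\|_F^2\ge B^2/(9r)$. The first term of $\mathcal Q$ then proves (a). In case (b), the last $r$ rows of $X$ vanish. Thus $\sum_j(X-\hat X)_{a_j^\circ j}=-B/3$, and the second term of $\mathcal Q$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{sdp}}
\begin{proof}
All constants in this proof are absolute. Apply Theorem~\ref{round} with $A=X$, $U=V$ and $\Phi(x_i)=M_i$. The error is at most $75\sqrt{\log(2+n/r^2)}/r$, and it is zero if $r^2\ge32n$. For $r\ge1/\varepsilon$ we have $n/r^2\le\varepsilon^2n$. This gives the upper bound.

For the lower bound, we claim that for $1\le t\le k$ there are at most $Ck^2e^{2t^2}$ matrices $M_i\in\R^{k\times k}$ with $\|M_i\|_2\le1$ such that
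\begin{equation}\label{net}
\max_i\ip{M_i}\Delta\ge\frac t{5k}\|\Delta\|_*\qquad\text{for every }\Delta\in\R^{k\times k}.
\end{equation}
Let $Z$ be a standard Gaussian $k\times k$ matrix, so that $\E\|Z\|_2\le2\sqrt k$. By Markov's inequality and symmetry, the set $S=\{Z:\|Z\|_2\le4\sqrt k,\ \ip Z\Delta\ge0\}$ has probability at least $1/4$. Choose an orthogonal matrix $O$ with $\ip O\Delta=\|\Delta\|_*$. The shift $H=tO/\sqrt k$ has Frobenius norm $t$. Applying Cauchy--Schwarz to the Gaussian likelihood ratio gives
\[
\Pr(Z\in S+H)\ge\Pr(Z\in S)^2e^{-t^2}\ge e^{-t^2}/16=:\rho .
\]
On $S+H$ we have $\|Z\|_2\le5\sqrt k$ and $\ip Z\Delta\ge t\|\Delta\|_*/\sqrt k$. Consider the law of $Z/(5\sqrt k)$ conditioned to have spectral norm at most $1$. Under this law, each halfspace $\{M:\ip M\Delta\ge t\|\Delta\|_*/(5k)\}$ has probability at least $\rho$.

The $\varepsilon$-net theorem \cite{hw,behw} states that, for a probability measure on $\R^d$ and $\rho\le1/2$, some set of $O((d/\rho)\log(1/\rho))$ points in its support meets every halfspace of probability at least $\rho$. Taking $d=k^2$ proves \eqref{net}.

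Now let $r=r(n,\varepsilon)$, $k=2r$ and $X=I_k/k$. If $n\le C'r^2$ for a suitable constant $C'$, then $r\ge\sqrt{n/C'}$ and we are done. Otherwise we can choose $t\in[1,k]$ with $Ck^2e^{2t^2}\le n$ and $t^2\ge c\min\{r^2,\log(2+n/r^2)\}$. Replace each $M_i$ by its symmetric part. This preserves the norm bound, and it preserves \eqref{net} for symmetric $\Delta$. Every $\tilde X$ of rank at most $r$ has $\|X-\tilde X\|_*\ge1/2$, so $\varepsilon\ge t/(20r)$.

For $\varepsilon_0$ small enough, it follows that $y=\varepsilon^2r^2$ and $w=\varepsilon^2n$ satisfy $y\ge c\log(2+w/y)$. If $y\ge\sqrt{2+w}$, then $y\ge\log(2+w)$. Otherwise $2+w/y\ge\sqrt{2+w}$, and so $y\ge(c/2)\log(2+w)$. In both cases $r\ge c'\sqrt{\log(2+\varepsilon^2n)}/\varepsilon$.
\end{proof}

\section{Further Discussion on Related Works}\label{related}
For deep linear networks, Frobenius bounds on the layers are known to bound a Schatten quasi-norm of their product; see \cite{dks}. Power series have been used to place deep networks in a kernel space in \cite{zlj,bm}. Lemma~\ref{forward} combines these two ideas. Lemma~\ref{backward} shows where the linear picture fails: gradients are multiplied by features, which caps their decay and produces the term $2\ell$ in \eqref{exponent}.

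Retaining the directions that matter for either inputs or outputs is in the spirit of balanced truncation \cite{moore}. Treating a leading subspace exactly and sketching its complement is the idea behind the trace estimator Hutch++ \cite{hutch}. Independent sketches in different tensor slots appear in the random features of \cite{kk}.

The proof of Theorem~\ref{round} joins the rank reduction of \cite{bar95,pat} with the discrepancy walks of \cite{lm,lrr}. The factor $\log(2+\varepsilon^2n)$ also occurs in the sharp Johnson--Lindenstrauss bound \cite{jain}. That result, like \cite{bar02,syz}, concerns multiplicative error and has a factor $\varepsilon^{-2}$. Theorem~\ref{sdp} shows that additive error under a trace bound needs only the square root of that rank.

\end{document}
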